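\documentclass[review,fleqn]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\biboptions{authoryear}

\begin{document}
\begin{frontmatter}

\title{Price Discrimination with Customer Loyalty and Unequal Costs: A Short Proof of the Six Regions and a Correction to Markov Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tulabandhula, Ouksel and Nguyen state two main results for a duopoly with linear customer loyalty and unequal costs. The first gives the unique pure single stage equilibrium, in six regions, when loyalty is uniformly distributed. We prove it in full from the sign of one derivative. The second asserts existence, a characterization and uniqueness of the Markov equilibrium, under monotone hazard rates and non-binding cost constraints. We reduce that game to one scalar equation, which yields existence and the characterization. Uniqueness cannot be proved as stated, because it is false. Taking ``non-binding'' to mean that every equilibrium satisfies the constraints strictly, we prove uniqueness when the common discount factor is at most $(1+\sqrt5)/4$ or the loyalty density is nonincreasing. For every larger discount factor, we construct a market that meets all the assumptions and has at least three equilibria.
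\end{abstract}

\begin{keyword}
Switching costs, cost asymmetry, price discrimination, Markov equilibrium, multiplicity.
\end{keyword}
\end{frontmatter}

\section{Introduction}

A firm that recognizes its own customers can quote one price to them and another to the customers of its rival. How far apart these prices lie depends on the strength of loyalty and on which firm produces more cheaply. \citet{TON}, henceforth TON, study the two forces together in a linear loyalty model. Their Propositions 3--8 classify the single stage equilibrium into six regions, and their Proposition 9 asserts that the infinite horizon game has a unique Markov equilibrium.

The original arguments go region by region, examine deviations case by case, and eliminate prices and values to reach two coupled equations. Two observations remove most of this work. First, when prices are written as scaled margins, every sub-market in every region is the same game, with one real parameter. Second, forward looking firms play that game too, with costs reduced by the discounted value of winning the customer. Only the difference between the two reduced costs is then unknown. The second device comes from \citet{CR} and \citet{Cabral}.

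Our contributions are the following:
\begin{itemize}
\item In the single stage setting, with uniform loyalty as in TON, we prove the whole classification, including uniqueness of the pure equilibrium (Proposition~\ref{p:static}). One short lemma covers all six regions.
\item In the infinite horizon setting, under Assumptions~\ref{a:basic}--\ref{a:cdf} below, we prove existence and TON's fixed point characterization. We prove uniqueness if the common discount factor is at most $\delta^*=(1+\sqrt5)/4\approx0.809$, or if the density is nonincreasing (Proposition~\ref{p:dynamic}).
\item We do not prove TON's unrestricted uniqueness claim, because it is false. For every discount factor above $\delta^*$, some market satisfying Assumptions~\ref{a:basic}--\ref{a:cdf} has at least three Markov equilibria (Proposition~\ref{p:counter}).
\end{itemize}

No result of TON is used in the proofs. \ref{s:lit} reviews earlier work, \ref{s:assume} explains our reading of the non-binding assumption, and \ref{s:proofs} contains the proofs.

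\section{Problem Setting: Firms, Loyalty, and Equilibrium}

\subsection{Single Stage Setting}

\noindent\textit{Firms and Customers:} Firms $A$ and $B$ have unit costs $c_A$ and $c_B$, and we write $c=c_A-c_B$. Firm $A$ is the \emph{incumbent} in sub-market $\alpha$, and firm $B$ is the incumbent in sub-market $\beta$. The other firm is the \emph{rival}. Firm $i$ charges $p_i^j$ in sub-market $j$. A customer there stays with the incumbent if its price premium is at most $l_j\xi+s_j$, where $\xi$ has distribution function $F$.

\noindent\textit{Demand:} The thresholds, which TON call $\xi^\alpha$ and $\xi^\beta$, are
\[
x=\frac{p_A^\alpha-p_B^\alpha-s_\alpha}{l_\alpha},\qquad
y=\frac{p_B^\beta-p_A^\beta-s_\beta}{l_\beta}.
\]
A customer switches with probability $a=F(x)$ in $\alpha$ and $b=F(y)$ in $\beta$.

\begin{assumption}\label{a:basic}
Every customer buys one unit, and both sub-markets are nonempty. The firms know the model and each customer's sub-market. The parameters satisfy $c_A\ge c_B\ge0$, $l_j>0$ and $s_j\ge0$.
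\end{assumption}

\noindent\textit{Market Outcomes:} The firms simultaneously choose prices $p_i^j\ge c_i$ to maximize expected profit. Profit is additive across sub-markets, so a pure Nash equilibrium (PNE) consists of a PNE in each of them.

\subsection{Infinite Horizon Setting}

\noindent\textit{Dynamics:} In each period the customer draws a new independent $\xi$ and buys myopically. She then belongs to the sub-market in which her seller is the incumbent. Both firms discount by $\delta\in(0,1)$.

\noindent\textit{Firm's Objective:} Let $V_i^j$ be the value to firm $i$ of a customer in sub-market $j$. If a price $p$ sells with probability $q$, the objectives of $A$ and $B$ are, respectively,
\begin{equation}\label{e:bellman}
q(p-c_A+\delta V_A^\alpha)+(1-q)\delta V_A^\beta,\qquad
q(p-c_B+\delta V_B^\beta)+(1-q)\delta V_B^\alpha .
\end{equation}

\noindent\textit{Market Outcomes:} As in TON, equilibria are pure and stationary, and price constraints are dropped from the optimization. A \emph{Markov equilibrium} thus consists of four prices and four values such that each $p_i^j$ maximizes its objective over $\mathbb R$, given the other firm's price, with maximum $V_i^j$. The values are the discounted profits generated by the prices, so the prices determine them. Call the equilibrium \emph{slack} if
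\begin{equation}\label{e:slack}
p_A^\alpha>p_A^\beta>c_A\quad\text{and}\quad p_B^\beta>p_B^\alpha>c_B .
\end{equation}

\begin{assumption}\label{a:slack}
The cost constraints do not bind: every Markov equilibrium is slack.
\end{assumption}

\begin{assumption}\label{a:cdf}
$F$ is continuous and has a positive derivative $f$ on the possibly unbounded interval $I=(\underline x,\overline x)=\{0<F<1\}$. On $I$, the ratio $u=F/f$ is strictly increasing and $v=(1-F)/f$ is strictly decreasing.
\end{assumption}

These correspond to TON's assumptions with the same numbers. An equilibrium is \emph{interior} if $x,y\in I$. On $I$ we define
\[
K(x)=x+u(x)-v(x),\qquad G(x)=\frac{F(x)^2+(1-F(x))^2}{f(x)} .
\]
Values at the endpoints of $I$ are one-sided limits and may be infinite.

\section{Linear Loyalty Model: Reduction and Results}

\subsection{Single Stage Setting}

For $t\in\mathbb R$, let $\Gamma(t)$ be the game in which the incumbent chooses a margin $m$, the rival chooses a margin $n$, and their payoffs are
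\[
m(1-F(x))\quad\text{and}\quad nF(x),\qquad\text{where } x=t+m-n .
\]
Write each price in sub-market $j$ as cost plus $l_j$ times a margin. If $A$'s cost minus $B$'s cost is $d$, then sub-market $j$ is $\Gamma(t_j(d))$, up to a positive factor in the payoffs, where
\[
t_\alpha(d)=\frac{d-s_\alpha}{l_\alpha},\qquad t_\beta(d)=\frac{-d-s_\beta}{l_\beta}.
\]

\begin{lemma}\label{l:stage}
Under Assumption~\ref{a:cdf}, the PNEs of $\Gamma(t)$ with real margins are the pairs of the following three types:
\begin{align*}
\mathrm{(L)}\quad &x=\underline x, && m\ge v(\underline x), && n\le0;\\
\mathrm{(M)}\quad &x\in I, && m=v(x), && n=u(x);\\
\mathrm{(R)}\quad &x=\overline x, && m\le0, && n\ge u(\overline x).
\end{align*}
If margins must be nonnegative, the PNEs are the nonnegative pairs on this list. There is exactly one such pair. It has type $\mathrm{(L)}$ if $t\le K(\underline x)$, type $\mathrm{(R)}$ if $t\ge K(\overline x)$, and otherwise type $\mathrm{(M)}$ with $K(x)=t$.
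\end{lemma}

\begin{proposition}[TON, Propositions 3--8]\label{p:static}
Under Assumption~\ref{a:basic}, with $F$ uniform on $[0,1]$, the single stage game has a unique PNE. Its prices are as follows.
\begin{center}\small
\begin{tabular}{llll}
\toprule
Sub-market $\alpha$ & Regions & $p_A^\alpha$ & $p_B^\alpha$\\
\midrule
$c\le s_\alpha-l_\alpha$ & I, IV & $c_B+s_\alpha$ & $c_B$\\
$s_\alpha-l_\alpha\le c\le s_\alpha+2l_\alpha$ & II, V &
$\frac{2c_A+c_B+s_\alpha+2l_\alpha}{3}$ & $\frac{c_A+2c_B-s_\alpha+l_\alpha}{3}$\\
$c\ge s_\alpha+2l_\alpha$ & III, VI & $c_A$ & $c_A-s_\alpha-l_\alpha$\\
\midrule
Sub-market $\beta$ & Regions & $p_A^\beta$ & $p_B^\beta$\\
\midrule
$c\ge l_\beta-s_\beta$ & I, II, III & $c_A$ & $c_A+s_\beta$\\
$c\le l_\beta-s_\beta$ & IV, V, VI &
$\frac{2c_A+c_B-s_\beta+l_\beta}{3}$ & $\frac{c_A+2c_B+s_\beta+2l_\beta}{3}$\\
\bottomrule
\end{tabular}
\end{center}
\end{proposition}

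\subsubsection{Discussion}

The incumbent keeps all, some or none of its customers. The low cost firm never loses all of its own, which leaves $3\times2$ combinations. These are the six regions. TON's multiplicative and additive classifications are the cases $s_j=0$ and $l_j=1$.

\subsection{Infinite Horizon Setting}

Define the \emph{effective costs}
\begin{equation}\label{e:eff}
e_A=c_A-\delta(V_A^\alpha-V_A^\beta),\qquad e_B=c_B-\delta(V_B^\beta-V_B^\alpha).
\end{equation}
Let $P(t)$ be the sum of the payoffs in the nonnegative PNE of $\Gamma(t)$. In type (M), $P(K(x))=G(x)$. Set
\[
\Phi(d)=d+\delta\,\bigl[\,l_\alpha P(t_\alpha(d))-l_\beta P(t_\beta(d))\,\bigr].
\]

\begin{lemma}\label{l:reduce}
Under Assumptions~\ref{a:basic} and~\ref{a:cdf}, each solution of $\Phi(d)=c$ gives exactly one Markov equilibrium with $e_A-e_B=d$ and with no price below effective cost. Every interior equilibrium arises in this way. Moreover, $\Phi$ is continuous and $\Phi(d)\to\pm\infty$ as $d\to\pm\infty$.
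\end{lemma}

\begin{proposition}[TON, Proposition 9, corrected]\label{p:dynamic}
Under Assumptions~\ref{a:basic}--\ref{a:cdf}, the following hold.
\begin{enumerate}
\item[(i)] A Markov equilibrium exists, and every Markov equilibrium is interior.
\item[(ii)] The equilibrium thresholds are exactly the solutions $(x,y)\in I^2$ of the following equations, where $a=F(x)$ and $b=F(y)$:
\begin{align}
&\Bigl(x-\frac{c-s_\alpha}{l_\alpha}\Bigr)\Bigl(\frac1\delta+b\Bigr)
+\frac{2a-1}{f(x)}\Bigl(\frac{1-\delta}{\delta}+a+b\Bigr)+\frac a{f(x)}\nonumber\\
&\qquad=\frac{(1-b)l_\beta}{f(y)l_\alpha}-b\,\frac{l_\beta y+c+s_\beta}{l_\alpha},\label{e:fp1}\\
&\Bigl(y+\frac{c+s_\beta}{l_\beta}\Bigr)\Bigl(\frac1\delta+a\Bigr)
+\frac{2b-1}{f(y)}\Bigl(\frac{1-\delta}{\delta}+a+b\Bigr)+\frac b{f(y)}\nonumber\\
&\qquad=\frac{(1-a)l_\alpha}{f(x)l_\beta}-a\,\frac{l_\alpha x-c+s_\alpha}{l_\beta}.\label{e:fp2}
\end{align}
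\item[(iii)] The equilibrium is unique if $\delta\le\delta^*=(1+\sqrt5)/4$. It is unique for every $\delta\in(0,1)$ if $f$ is nonincreasing on $I$, in particular if $F$ is uniform.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{p:counter}
For every $\delta\in(\delta^*,1)$, there is a market that satisfies Assumptions~\ref{a:basic}--\ref{a:cdf} and has at least three Markov equilibria. It has $c_A=c_B$, $l_\alpha=l_\beta=1$, $s_\alpha=s_\beta>0$, and a positive piecewise linear density on $[0,1]$.
\end{proposition}

\subsubsection{Discussion}

TON argue that \eqref{e:fp1} determines $x$ from $y$ and that \eqref{e:fp2} determines $y$ from $x$, and they infer uniqueness. Two such curves can nevertheless cross several times, and in Proposition~\ref{p:counter} the two equations have at least three common solutions. The example has additive loyalty, and absorbing $s_\alpha=s_\beta$ into $\xi$ makes it multiplicative. It therefore also contradicts the Markov uniqueness claims for those two special cases.

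\subsection{Managerial Insights}

\begin{enumerate}
\item In an interior equilibrium, a forward looking firm prices as a myopic firm would if both firms had their effective costs. A search over one number finds all such equilibria.
\item When firms are patient, costs and loyalty parameters need not determine market position. Two of the equilibria constructed for Proposition~\ref{p:counter} give identical firms different retention rates.
\end{enumerate}

\section{Conclusion}

One game with one parameter underlies both of TON's settings. With uniform loyalty it gives the six single stage regions directly. Under Assumptions~\ref{a:basic}--\ref{a:cdf}, it reduces the infinite horizon problem to $\Phi(d)=c$, and those assumptions guarantee uniqueness precisely for discount factors up to $(1+\sqrt5)/4$.

\appendix

\section{Additional Literature Review}\label{s:lit}

The model, the price table and equations \eqref{e:fp1}--\eqref{e:fp2} are due to TON. We know of no other treatment of these statements. \citet{Chen} and \citet{SZ} studied discrimination between own and rival customers earlier. Lemma~\ref{l:stage} rests on the standard fact that log-concave demand makes profit single-peaked; see \citet{CN}. Assumption~\ref{a:cdf} is a strict form of bi-log-concavity, for which \citet{DKW} establish the regularity of $f$. We prove the parts we need.

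The closest methods are those of \citet{CR} and \citet{Cabral}, the latter for symmetric firms with an additive switching cost. From them we take the treatment of continuation values as cost reductions, the function $K$, and the expression of profit as a squared probability divided by the density. We add the scalar equation for asymmetric firms, the bound on its slope, and the resulting sharp threshold. Deducing uniqueness from a positive slope at every solution is the familiar one-dimensional index argument.

Multiplicity is known in related dynamic games. \citet{BDKS} find it under learning and forgetting. In an entry model, \citet{BJ} numerically find one symmetric and two mirror-image equilibria, the pattern that appears in Proposition~\ref{p:counter}.

\section{Justification for Assumption~\ref{a:slack}}\label{s:assume}

TON assume that the weak versions of \eqref{e:slack} are non-binding, solve the game without them, and pick parameters for which the solution obeys them. Since uniqueness is in question, we impose this on every solution. Assumption~\ref{a:slack} does not presuppose that a solution exists.

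Proposition~\ref{p:dynamic} uses this reading. Existence, and the characterization of interior equilibria by \eqref{e:fp1}--\eqref{e:fp2}, are proved without it. The refutation of uniqueness does not depend on the reading either. The equilibria in Proposition~\ref{p:counter} satisfy the constraints strictly and withstand all real price deviations, so they are equilibria whether or not the constraints are imposed.

\section{Proofs}\label{s:proofs}

\subsection{Proof of Lemma~\ref{l:stage}}

\begin{proof}
Fix $n$. The incumbent's payoff is continuous in $m$. It equals $m$ while $x\le\underline x$ and vanishes while $x\ge\overline x$. In between, its derivative is
\[
f(x)\,\bigl(v(x)-m\bigr),
\]
and the second factor is strictly decreasing in $m$. Hence $m$ is never optimal if $x<\underline x$. At $x=\underline x$ it is optimal exactly when $m\ge v(\underline x)$, and at $x\in I$ exactly when $m=v(x)$. At $x=\overline x$ it is optimal exactly when $m\le0$, since a slight cut in a positive margin earns a positive profit. The rival's problem is the mirror image, with derivative $f(x)(u(x)-n)$. This gives the list. The improving deviations keep nonnegative margins nonnegative, so the list also applies to the restricted game.

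The functions $u$ and $v$ are continuous. Indeed, they are positive and monotone in opposite directions, so a jump in either would be a jump in $u/v=F/(1-F)$. Thus $K$ is continuous and strictly increasing, and it is infinite at any infinite endpoint of $I$. For nonnegative pairs of the three types, $t=x-m+n$ reads
\[
t=\underline x-m\le K(\underline x),\qquad t=K(x),\qquad t=\overline x+n\ge K(\overline x).
\]
Here we used $u(\underline x)=0$ for finite $\underline x$, which holds because $(\log F)'=1/u$ must be unbounded near $\underline x$. Likewise $v(\overline x)=0$ for finite $\overline x$. So each real $t$ occurs exactly once.
\end{proof}

\subsection{Proof of Proposition~\ref{p:static}}

\begin{proof}
Here $u(x)=x$, $v(x)=1-x$ and $K(x)=3x-1$. By Lemma~\ref{l:stage}, the unique PNE with nonnegative margins is
\[
(m,n)=\begin{cases}
(-t,\ 0), & t\le-1,\\
\bigl(\tfrac{2-t}{3},\ \tfrac{1+t}{3}\bigr), & -1\le t\le2,\\
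(0,\ t-1), & t\ge2 .
\end{cases}
\]
Taking $t=(c-s_\alpha)/l_\alpha$ and $(p_A^\alpha,p_B^\alpha)=(c_A+l_\alpha m,\ c_B+l_\alpha n)$ gives the first three rows. Taking $t=-(c+s_\beta)/l_\beta\le0$ and $(p_A^\beta,p_B^\beta)=(c_A+l_\beta n,\ c_B+l_\beta m)$ gives the last two.
\end{proof}

\subsection{Proof of Lemma~\ref{l:reduce}}

\begin{proof}
The objectives \eqref{e:bellman} equal $q(p-e_A)+\delta V_A^\beta$ and $q(p-e_B)+\delta V_B^\alpha$. Let $\pi_i^j$ denote the term $q(p-e_i)$ at the prices in sub-market $j$. Prices and values therefore form a Markov equilibrium exactly when the scaled margins over effective costs form PNEs of the games $\Gamma(t_j(d))$, with $d=e_A-e_B$, and
\begin{equation}\label{e:values}
V_A^j=\pi_A^j+\delta V_A^\beta,\qquad V_B^j=\pi_B^j+\delta V_B^\alpha\qquad(j=\alpha,\beta).
\end{equation}
For given $\pi_i^j$, these equations have a unique solution. Inserted in \eqref{e:eff}, it gives
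\begin{gather}
e_A=c_A-\delta(\pi_A^\alpha-\pi_A^\beta),\qquad e_B=c_B-\delta(\pi_B^\beta-\pi_B^\alpha),\label{e:costs}\\
e_A-e_B=c-\delta(\Pi^\alpha-\Pi^\beta),\qquad\text{where }\Pi^j=\pi_A^j+\pi_B^j.\label{e:gap}
\end{gather}
If margins are nonnegative, a candidate $d$ determines them by Lemma~\ref{l:stage}. It then determines the $\pi_i^j$, the values, the effective costs and the prices. Since $\Pi^j=l_jP(t_j(d))$, the one remaining condition, $e_A-e_B=d$, is $\Phi(d)=c$. Interior equilibria have type (M) in both sub-markets, so their margins are positive.

In the nonnegative PNE of $\Gamma(t)$, the quantities $x$, $-m$ and $n$ are nondecreasing in $t$ and sum to $t$. Each is therefore $1$-Lipschitz. It follows that $P$ is continuous and that $0\le P(t)\le\max(m,n)\le|t|+C$ for a constant $C$. Hence $\Phi$ is continuous, and $\pm\Phi(d)\ge(1-\delta)|d|-O(1)$ as $d\to\pm\infty$.
\end{proof}

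\subsection{Proof of Proposition~\ref{p:dynamic}}

\begin{proof}
\noindent\textbf{(i) Existence.} Lemma~\ref{l:reduce} and the intermediate value theorem give an equilibrium.

In any equilibrium, all $\pi_i^j\ge0$. Type (L) in $\alpha$ would give $\pi_B^\alpha=0$, and then $p_B^\alpha\le e_B\le c_B$ by \eqref{e:costs}, contrary to \eqref{e:slack}. Type (L) in $\beta$ is excluded in the same way. Thus both rivals have positive margins. By \eqref{e:slack}, $p_A^\alpha>p_A^\beta>e_A$ and $p_B^\beta>p_B^\alpha>e_B$, which excludes type (R).

\medskip\noindent\textbf{(ii) Characterization.} For $(x,y)\in I^2$, put
\begin{gather*}
R_\alpha=l_\alpha K(x)+s_\alpha-c,\qquad R_\beta=l_\beta K(y)+s_\beta+c,\\
W=l_\alpha G(x)-l_\beta G(y).
\end{gather*}
After multiplication by $l_\alpha$, the left side of \eqref{e:fp1} is $(1/\delta+b)R_\alpha+l_\alpha G(x)$ and the right side is $l_\beta G(y)-bR_\beta$. Treating \eqref{e:fp2} symmetrically, the two equations become
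\[
R_\alpha/\delta+b(R_\alpha+R_\beta)+W=0,\qquad R_\beta/\delta+a(R_\alpha+R_\beta)-W=0 .
\]
Their sum forces $R_\alpha+R_\beta=0$, so they are equivalent to $R_\alpha=-R_\beta=-\delta W$. With $d=c+R_\alpha$, this says that $K(x)=t_\alpha(d)$, $K(y)=t_\beta(d)$ and $\Phi(d)=c$. Lemma~\ref{l:reduce} and part (i) give the claim.

\medskip\noindent\textbf{(iii) Uniqueness.} We show that $\Phi$ is strictly increasing near every solution of $\Phi(d)=c$. This suffices: the solutions are then isolated, and $\Phi-c$ would have to change sign between two consecutive ones.

\noindent\textit{Slackness forces switching.} Take a solution and its equilibrium, which is slack and interior. Put $M=l_\alpha/f(x)$ and $N=l_\beta/f(y)$. Then $p_A^\beta=e_A+Nb$, $\pi_A^\alpha=M(1-a)^2$ and $\pi_A^\beta=Nb^2$, and symmetrically for $B$. By \eqref{e:costs}, the inequalities $p_A^\beta>c_A$ and $p_B^\alpha>c_B$ read
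\[
Nb(1+\delta b)>\delta M(1-a)^2,\qquad Ma(1+\delta a)>\delta N(1-b)^2 .
\]
Let $\mu=(a+b)/2$ and $g=\sqrt{ab}\le\mu$. Multiply the inequalities, take square roots, and use $(1+\delta a)(1+\delta b)\le(1+\delta\mu)^2$. This gives $g(1+\delta\mu)>\delta(1-2\mu+g^2)$. Hence
\begin{equation}\label{e:mu}
\delta(1-2\mu)<g+\delta g(\mu-g)\le\mu,\qquad\text{so}\quad \mu>\mu_0:=\frac{\delta}{1+2\delta}.
\end{equation}
For nearby $d$, both games $\Gamma(t_j(d))$ still have type (M), and still $\mu>\mu_0$.

\noindent\textit{The slope of total profit.} In type (M), with $a=F(x)$,
\[
a=\frac n{m+n},\qquad f(x)=\frac1{m+n},\qquad P=\frac{m^2+n^2}{m+n}.
\]
Since $x,m,n$ are Lipschitz in $t$, the function $P$ is locally Lipschitz, and we may differentiate in $t$ almost everywhere. The first two identities give $x'=(1-a)n'-am'$. Together with $x'-m'+n'=1$, this yields
\begin{equation}\label{e:mn}
(2-a)n'-(1+a)m'=1 .
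\end{equation}
The third gives $P'=(1-2a^2)m'+(1-2(1-a)^2)n'$. Eliminating $m'$, we obtain
\begin{equation}\label{e:slope}
P'=-\psi(a)+\frac{1+2a(1-a)}{1+a}\,n',\qquad \psi(a):=\frac{1-2a^2}{1+a}.
\end{equation}

\noindent\textit{Combining the two.} We have $\Phi'=1+\delta[P'(t_\alpha)+P'(t_\beta)]$ and $n'\ge0$. The function $\psi(a)=2(1-a)-1/(1+a)$ is concave and strictly decreasing on $[0,1]$. So almost everywhere near the solution,
\begin{equation}\label{e:threshold}
\Phi'\ge1-2\delta\psi(\mu)>1-2\delta\psi(\mu_0)
=\frac{(1+\delta)(1+2\delta-4\delta^2)}{(1+2\delta)(1+3\delta)} .
\end{equation}
The last expression is nonnegative exactly when $\delta\le\delta^*$.

If $f$ is nonincreasing, then $m'+n'\ge0$, and \eqref{e:mn} gives $n'\ge\frac13$. By \eqref{e:slope}, $P'\ge\frac23(2a-1)$. Since $\delta(1-2\mu)<\delta(1-2\mu_0)=\mu_0<\frac13$, we get $\Phi'\ge1-\frac43\delta(1-2\mu)>0$ for every $\delta\in(0,1)$.
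\end{proof}

\subsection{Proof of Proposition~\ref{p:counter}}

\begin{proof}
We perturb the uniform density so that $n'$ nearly vanishes at the symmetric equilibrium.

\noindent\textit{The market.} Since $\delta>\delta^*$, the identity in \eqref{e:threshold} gives $2\delta\psi(\mu_0)>1$. Also $\frac3{10}<\mu_0<\frac13$. Choose $z\in(\mu_0,\frac13)$ close to $\mu_0$, and then $k\in(0,1/z)$ close to $1/z$, so that
\begin{equation}\label{e:choice}
2\delta\,\bigl[\psi(z)-2(1-kz)\bigr]>1 .
\end{equation}
For example, $z=0.33$ and $k=3$ work for $\delta=0.9$. Note that $z>\mu_0$ means $\delta(1-2z)<z$.

Let $\sigma$ be the odd function with $\sigma(w)=\max\{0,\min\{kw,1-w\}\}$ for $w\ge0$. For small $\varepsilon>0$, set
\[
f(x)=1+\varepsilon\,\sigma\bigl((x-z)/\varepsilon\bigr),\qquad 0\le x\le1 .
\]
This is a density, equal to $1$ outside $[z-\varepsilon,z+\varepsilon]$, and it tends to $1$ uniformly as $\varepsilon\to0$. Except at finitely many points,
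\[
u'=1-\frac{Ff'}{f^2},\qquad v'=-1-\frac{(1-F)f'}{f^2}.
\]
Inside the interval, $f'\in\{k,-1\}$ and $F\to z$. Outside it, $f'=0$. As $kz<1$ and $1-z<1$, we have $u'>0>v'$ for small $\varepsilon$, so Assumption~\ref{a:cdf} holds.

Take $c_A=c_B$, $l_\alpha=l_\beta=1$ and $s_\alpha=s_\beta=s:=-K(z)$. Then $s\to1-3z\in(0,\frac1{10})$, so Assumption~\ref{a:basic} holds for small $\varepsilon$.

\noindent\textit{Three equilibria.} The function $\Phi(d)=d+\delta[P(d-s)-P(-d-s)]$ is odd. At $t=-s$ the threshold is $z$. Near $z$ the density is linear and $K'>1$, so \eqref{e:slope} holds at this $t$, with $0\le n'=u'(z)x'\le1-kF(z)$. The coefficient of $n'$ in \eqref{e:slope} is at most $2$. By \eqref{e:choice}, for small $\varepsilon$,
\[
\Phi'(0)\le1-2\delta\,\bigl[\psi(F(z))-2(1-kF(z))\bigr]<0 .
\]
Since $\Phi(d)\to\infty$ as $d\to\infty$, there is a zero $d_0>0$. By Lemma~\ref{l:reduce}, the zeros $-d_0$, $0$ and $d_0$ give three different Markov equilibria. It remains to verify Assumption~\ref{a:slack}.

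\noindent\textit{Every equilibrium is interior.} Here $v(0)=u(1)=1$. By Lemma~\ref{l:stage}, a PNE of $\Gamma(t)$ with real margins and total payoff $\Pi$ satisfies
\begin{itemize}
\item $1\le\Pi=m\le-t$ in type (L);
\item $-1<t<2$ and $\Pi=G(x)\ge1/(2+2\varepsilon)$ in type (M);
\item $t\ge2$ and $\Pi=n\ge1$ in type (R).
\end{itemize}
In all cases $\Pi>s$ for small $\varepsilon$. Take any Markov equilibrium. By symmetry, we may assume $d=e_A-e_B\ge0$. Type (L) in $\beta$ would give $\Pi^\beta\le d+s$, and then \eqref{e:gap} would give $d=\delta(\Pi^\beta-\Pi^\alpha)<\delta d$, which is impossible. Since $t_\beta=-d-s<0$, sub-market $\beta$ has type (M), and so $d+s<1$. Then $|t_\alpha|<1$, and $\alpha$ has type (M) too.

\noindent\textit{Every equilibrium is slack.} By Lemma~\ref{l:reduce}, the thresholds of any equilibrium now satisfy
\[
K(x)+K(y)=-2s,\qquad K(x)-K(y)+2\delta\,[G(x)-G(y)]=0 .
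\]
As $\varepsilon\to0$, we have $K(x)\to3x-1$ and $G(x)\to x^2+(1-x)^2$ uniformly. Any limit point in $[0,1]^2$ of equilibrium thresholds therefore satisfies
\[
x+y=2z,\qquad (x-y)\bigl(3-4\delta(1-2z)\bigr)=0 .
\]
Since $\delta(1-2z)<\frac13$, it equals $(z,z)$. By compactness, the thresholds converge to $(z,z)$ uniformly over all equilibria. Using \eqref{e:costs}, we obtain, again uniformly,
\begin{align*}
p_A^\alpha-p_A^\beta&=v(x)-u(y)\ \longrightarrow\ 1-2z>0,\\
p_A^\beta-c_A&=u(y)-\delta\,[(1-a)v(x)-b\,u(y)]\ \longrightarrow\ z-\delta(1-2z)>0 .
\end{align*}
The same limits hold for firm $B$. Hence every equilibrium is slack for small $\varepsilon$.
\end{proof}

\end{document}
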